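# The greedy guarantee for mining the most informative set of patterns is optimal unless P = NP, even for independent constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A set of patterns can be scored by the *p* value of the data after the patterns have been imposed as constraints on a null model. Lijffijt, Papapetrou and Puolamäki showed that a greedy algorithm chooses $k$ constraints with approximation ratio $\alpha$, a quantity that measures how far the *p* values are from factorizing. We show that this guarantee is optimal. Unless P = NP, for no constants $a>1$ and $\varepsilon>0$ does a polynomial-time algorithm achieve ratio $(1-\varepsilon)a$ on all instances with $\alpha\le a$. Under the Exponential Time Hypothesis, the exponent of the running time must be at least $k/\mathrm{polylog}\,k$, close to that of exhaustive search. Both bounds hold when the null model is an explicitly given binary matrix with independent cells, the constraints are row sums, and the test statistic is a weighted count of ones. In that model, no ratio polynomial in the dimensions of the matrix is achievable in polynomial time unless P = NP. When all weights are equal, the greedy algorithm can still lose an unbounded factor, but we give a polynomial-time approximation scheme.

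**Keywords** Pattern mining · Statistical significance testing · Hardness of approximation

## 1 Introduction

Pattern mining methods often report many patterns that carry the same information. Lijffijt et al. (2014) proposed to remove this redundancy with a single significance test. Each reported pattern restricts the null model, and the task is to choose the $k$ patterns after which the data has the largest *p* value.

They proved that this task is NP-hard, and that an algorithm which sees nothing but *p* values needs exhaustive search to obtain any finite approximation ratio. They pointed out that additional properties of an instance may help, and studied one such property, *non-discrimination*. A number $\alpha\ge1$ measures its failure, and their greedy algorithm is always within a factor $\alpha$ of the optimum. Their example of approximate non-discrimination is a uniformly random binary matrix, with row sums as constraints and the number of ones as the test statistic.

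That example has much more structure than the bound $\alpha$ uses. Its constraints are mutually independent, its statistic is a sum over the rows, and its whole null distribution is available to the algorithm. In this paper we ask whether these properties allow a better guarantee.

Consider, for example, the instance in Table 1, where the cells are independent and the statistic is the number of ones. As $\delta\to0$, every *p* value is of the order of a power of $\delta$. If the unconstrained rows contain $R$ observed ones, the exponent is the sum of the $R$ smallest exponents among their cells.

**Table 1** A null model with independent cells on which the greedy algorithm loses an unbounded factor

| Row | Cell probabilities | Observed row sum |
|---|---|---|
| 1 | $\delta,\ \delta,\ \delta^4,\ \delta^4$ | 3 |
| 2 | $\delta,\ \delta,\ \delta^4,\ \delta^4$ | 3 |
| 3 | $\delta,\ \delta,\ \delta^4,\ \delta^4$ | 0 |
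| 4 | $\delta^4,\ \delta^4,\ \delta^4,\ \delta^4$ | 2 |

Constraining row 1, 2, 3 or 4 alone gives exponent 8, 8, 20 or 6, respectively. For $k=2$ the greedy algorithm therefore starts with row 4. Adding row 1, 2 or 3 gives exponent 3, 3 or 12. However, constraining rows 1 and 2 gives exponent 2, so a factor of order $1/\delta$ is lost.

We show that a different algorithm avoids this loss on all instances of this kind. We also show that, once the rows are given weights, the guarantee $\alpha$ cannot be improved. Our contributions are the following:

- we prove that, unless P = NP, the best polynomial-time ratio on instances with $\alpha\le a$ is $a$, for every constant $a>1$, already for independent cells, row-sum constraints and a weighted count of ones (Theorem 2);
- we prove the same for the unweighted count when cells within a row may be dependent, and for the uniform null model when the statistic is a sum of nondecreasing row scores;
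- we rule out, unless P = NP, every ratio polynomial in the dimensions of the matrix for the weighted count, and show that $\alpha$ itself is equally hard to estimate;
- we prove, under the Exponential Time Hypothesis (ETH), that improving the ratio $a$ by a constant factor requires a running time with exponent $k/\mathrm{polylog}\,k$ (Theorem 3); and
- we give a multiplicative approximation scheme for the unweighted count when the row sums are independent and log-concave, which covers every null model with independent cells (Theorem 4).

The hard instances have exponentially small *p* values, and the lower bounds concern multiplicative error, as does the guarantee $\alpha$. Very small values do occur in this framework: the itemset experiment of Lijffijt et al. starts from an estimate of about $10^{-300}$. Earlier work is discussed further in Sect. 5.

## 2 Definitions and algorithms

### 2.1 Definitions

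We write $[n]=\{1,\dots,n\}$. The sample space consists of the $n\times m$ binary matrices, and the rows are independent under the null hypothesis. Let $X_i$ be the sum of row $i$, and let $r_i$ be its observed value, with $Pr(X_i=r_i)>0$. Constraint $i$ is the event $X_i=r_i$. The test statistic is $\sum_i T_i(X_i)$, where the $T_i$ are integer-valued functions.

Given a set $I\subseteq[n]$ of constraints, we call the rows outside $I$ *free*. The *p* value of $I$ is the conditional probability, given these constraints, that the statistic is at least its observed value. By independence,

$$p(I)=Pr\Big(\sum_{i\notin I}\big(T_i(X_i)-T_i(r_i)\big)\ge0\Big).\tag{1}$$

**Problem 1** (Lijffijt et al. 2014) Given $k$, maximize $p(I)$ subject to $|I|=k$.

Let $I^*$ be an optimal solution. An algorithm has *ratio* $R$ on an instance if it returns a set $I$ of size $k$ with $p(I^*)\le R\,p(I)$. We study three classes of instances.

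- In a *weighted instance*, the cells are independent with given rational probabilities in $(0,1)$, and $T_i(x)=w_ix$ for positive integers $w_i$.
- In a *count instance*, $T_i(x)=x$, and the distribution of each $X_i$ is given by a table of rational numbers. Cells in the same row may be dependent.
- In a *uniform instance*, all matrices are equally likely, and each $T_i$ is a nondecreasing function given by a table.

Probabilities are written in binary, and weights and scores in unary. In all three classes, $p(I)$ can therefore be computed exactly in polynomial time by convolution.

### 2.2 Algorithms

The algorithm GREEDY of Lijffijt et al. (2014) adds, $k$ times, the constraint that gives the largest *p* value. It then compares the result with the $k$ individually best constraints and returns the better set. Define

$$\beta(I)=\frac{p(I)\,p(\emptyset)^{|I|-1}}{\prod_{i\in I}p(\{i\})},\qquad \alpha=\frac{\max_{|I|=k}\beta(I)}{\min_{|I|=k}\beta(I)}.\tag{2}$$

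A set with $\beta(I)=1$ is called non-discriminant. Theorem 5 of Lijffijt et al. states that GREEDY has ratio $\alpha$ on every instance. It evaluates $O(kn)$ *p* values, whereas exhaustive search evaluates $\binom nk$.

## 3 Theoretical results

We first show that the *p* values of a weighted instance can count satisfied conjunctions while $\alpha$ stays under control (Sects. 3.1 and 3.2). We then transfer the construction to the other two classes (Sect. 3.3) and derive the lower bounds (Sect. 3.4).

### 3.1 Encoding conjunctions in a null model

A *term* over $[N]$ is a pair $(A,B)$ of disjoint subsets of $[N]$. A set $J\subseteq[N]$ *satisfies* it if $A\subseteq J$ and $B\cap J=\emptyset$. Given terms $(A_t,B_t)$, $t\in[L]$, and an integer $h$, let $s(J)$ be the number of terms that $J$ satisfies, and put $s^*=\max_{|J|=h}s(J)$.

**Theorem 1** *Fix an integer $\ell\ge1$ and a rational $\xi\in(0,1)$. Given $L\ge1$ terms over $[N]$, an integer $h\ge2$ with $\ell h<N$, and a rational $c>0$, one can construct in polynomial time a rational $p_0>0$ and a weighted instance with*

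$$k=\ell h,\qquad n=O(N^3+L),\qquad m=O(N^2L),$$

*such that, for $\Phi^*=(1+cs^*)^\ell$,*

$$e^{-\xi}\Phi^*\le\alpha\le e^{\xi}\Phi^*\qquad\text{and}\qquad e^{-\xi}\Phi^*\le \frac{p(I^*)}{p_0}\le e^{\xi}\Phi^*.\tag{3}$$

The idea is as follows. Each element of $[N]$ gets a row with a surprisingly large observed sum. The free rows of this kind fall short of their observed sums, and a rare one in a heavily weighted *switch row* makes up the difference. Each term has its own switch. A convexity argument shows that, in the most probable outcomes that reach the observed statistic, all these free rows have the same sum, and this sum identifies the term. Every row then contributes a factor that depends on its role in that term. Further switches supply a baseline that keeps $\alpha$ small. Finally, coprime moduli let $\ell$ copies of the construction share one statistic.

**Parameters.** Put

$$K=NL+1,\qquad D=3(\ell+1)NL^2+1,\qquad H=\ell D+1,\qquad \Lambda=H+1,$$

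and let $\eta=\xi/(4k)$ and $Q=\lceil4k/\eta\rceil$. For $b\in[\ell]$ define

$$m_b=1+b\,\ell!\,N(K+L),\qquad M=\prod_{b\in[\ell]}m_b,\qquad u_b=M/m_b.$$

The $m_b$ are pairwise coprime. Indeed, a prime that divides two of them divides their difference, and hence divides $\ell!\,N(K+L)$, which is impossible. The number of columns is $m=m_\ell$.

Put $A_0=B_0=\emptyset$. For $i\in[N]$ and $0\le t\le L$, let

$$e_{it}=\begin{cases}1,&i\in A_t,\\-1,&i\in B_t,\\0,&\text{otherwise,}\end{cases}\qquad\qquad \psi_i(t)=3t^2+e_{it}.$$

The increments $\psi_i(t)-\psi_i(t-1)$ are positive and strictly increasing. The first is at least 2, and each later one exceeds its predecessor by at least $6-4$.

**Rows.** Each cell has an integer *price* and a positive *coefficient*. The coefficient is 1 unless stated otherwise. The rows form $\ell$ blocks, and block $b$ contains two kinds of rows.

1. There is a *variable row* for each $i\in[N]$, with weight $u_b$ and observed sum $m_b$. Its first $K$ cells have price $-H$. For $t\in[L]$, cell $K+t$ has price $\psi_i(t)-\psi_i(t-1)$. All later cells have price $H$.
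2. A *switch row of type $(g,t)$* has weight $u_b\,g\,(m_b-K-t)$ and observed sum 0. Its first cell has price $D-3gt^2+|B_t|$, and its other cells have price $H$. For each $t\in[L]$ there is one row of type $(N-h,t)$, whose first cell has coefficient $c$. For each $g\in[N]$ there are $Q$ rows of type $(g,0)$, whose first cells have coefficient $1/Q$.

Thus $n=\ell(N+L+NQ)$. Since $Q=O(N^2)$, the dimensions are as claimed.

**Probabilities.** Let $\bar c=\max\{1,c\}$ and $\delta=\eta/(4\cdot2^{nm}\bar c^{\,n})$. A cell with price $z$ and coefficient $\kappa$, in a row of weight $w$, equals one with probability

$$\kappa\,\delta^{\Lambda w+z}.\tag{4}$$

Every exponent is at least 1, so the sum of all cell probabilities is at most $nm\bar c\delta\le\eta/4$. For fixed $\ell$, all weights and exponents are polynomially bounded, and $\delta$ has polynomially many bits. Hence the construction takes polynomial time.

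### 3.2 The *p* values of the construction

Fix $I$ with $|I|\le k$. Let $I_b\subseteq[N]$ index the constrained variable rows of block $b$, and let $F_b=[N]\setminus I_b$. Each $F_b$ is nonempty because $k<N$. Put $f=\sum_b|F_b|$.

An *outcome* assigns values to the cells of the free rows. Its *excess* $\Delta$ is the sum in Eq. (1). Its *cost* is $HKf$ plus the total price of its ones. Equivalently, a zero among the first $K$ cells of a free variable row costs $H$, a one in those cells costs nothing, and every other one costs its price. In this second description all contributions are nonnegative.

A free switch row is *active* if its first cell is one. We call an outcome *tight* if the following hold in every block $b$:

- exactly one switch row is active, it has type $(|F_b|,t)$ for some $t$, and there are no other ones in switch rows;
- every free variable row consists of $K+t$ ones followed by zeros; and
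- either $t=0$, or $I_b$ satisfies term $t$.

**Lemma 1** *Every tight outcome has excess 0 and cost $\ell D$. Every other outcome with excess 0 has cost at least $\ell D+1$.*

*Proof* Consider an outcome with $\Delta=0$ and cost at most $\ell D$. It incurs no charge of $H$. So the free variable row $i$ of block $b$ has sum $K+t_{bi}$ with $0\le t_{bi}\le L$, and switch rows have ones only in their first cells. Put

$$Z_b=\sum_{i\in F_b}(K+t_{bi}),$$

so that $0<Z_b<m_b$. We have $\Delta=\sum_bu_b\Delta_b$, where

$$\Delta_b=Z_b-|F_b|m_b+\sum g\,(m_b-K-t)\tag{5}$$

and the last sum has one summand for each active switch row of block $b$, with $(g,t)$ its type.

The modulus $m_b$ is coprime to $u_b$ and divides $u_{b'}$ for every $b'\ne b$. Therefore $m_b$ divides $\Delta_b$, which means that

$$Z_b\equiv\sum g\,(K+t)\pmod{m_b}.\tag{6}$$

In particular, every block has an active switch. Any $\ell+1$ active switches cost at least $(\ell+1)(D-3NL^2)=\ell D+1$. Hence each block has exactly one.

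Fix a block, and let $(g,t)$ be the type of its active switch. Both sides of Eq. (6) lie strictly between 0 and $m_b$, so they are equal. Moreover, $\sum_it_{bi}$ and $gt$ are both smaller than $K$. Division with remainder by $K$ gives

$$|F_b|=g,\qquad\sum_{i\in F_b}t_{bi}=gt.\tag{7}$$

The prices of cells $K+1,\dots,K+L$ increase strictly. So variable row $i$ costs at least $\psi_i(t_{bi})$, with equality exactly when its ones form a prefix. Using Eq. (7), the cost of the block is at least

$$\begin{aligned}&D-3gt^2+|B_t|+\sum_{i\in F_b}\psi_i(t_{bi})\\&\qquad=D+\sum_{i\in F_b}\Big[3(t_{bi}-t)^2+e_{i,t_{bi}}-e_{it}\Big]+|A_t\setminus I_b|+|B_t\cap I_b|.\end{aligned}\tag{8}$$

The bracket is zero if $t_{bi}=t$, and at least 1 otherwise. So every block costs at least $D$. Since the total cost is at most $\ell D$, equality holds throughout, and the outcome is tight. Costs are integers, so this proves the second assertion.

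Conversely, in a tight outcome Eq. (5) gives $\Delta_b=0$ for every $b$, and Eq. (8) shows that every block costs exactly $D$. □

Let $v(I)$ be the number of variable rows in $I$, so that $f=\ell N-v(I)$. Put $\rho=\delta^{\Lambda M-HK}$, which is less than 1, and define

$$\tilde p(I)=\frac{p(I)}{\delta^{\ell D}\rho^{\,\ell N-v(I)}},\qquad \Phi(I)=\prod_{b\,:\,|I_b|=h}\big(1+c\,s(I_b)\big).$$

**Lemma 2** *If $|I|\le k$, then $e^{-\eta}\le\tilde p(I)\le e^{\eta}\Phi(I)$. If in addition $I$ contains only variable rows, then $\tilde p(I)\ge e^{-\eta}\Phi(I)$.*

*Proof* Each variable row contributes $u_bm_b=M$ to the observed statistic, and each switch row contributes 0. So the ones of an outcome have total weight $\Delta+fM$. By Eq. (4), the outcome has probability

$$\theta\,\kappa\,\rho^{f}\,\delta^{\Lambda\Delta+\mathrm{cost}}.$$

Here $\kappa\le\bar c^{\,n}$ is the product of the coefficients of its ones, and $\theta\in[1-\eta/4,1]$ is the product of the probabilities of its zeros.

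An outcome with $\Delta\ge0$ that is not tight has $\Lambda\Delta+\mathrm{cost}\ge\ell D+1$. For $\Delta=0$ this is Lemma 1, and for $\Delta\ge1$ it holds because costs are nonnegative. Together, these outcomes contribute at most $2^{nm}\bar c^{\,n}\delta=\eta/4$ to $\tilde p(I)$.

A tight outcome is determined by its active switch in each block. The sum of $\kappa$ over the tight outcomes is therefore

$$\prod_{b\in[\ell]}(y_b+c\,z_b).\tag{9}$$

Here $y_b$ is the fraction of the $Q$ rows of type $(|F_b|,0)$ in block $b$ that are free. The number $z_b$ counts the free rows of type $(|F_b|,t)$ in block $b$ for which $t\ge1$ and $I_b$ satisfies term $t$.

The product (9) is at most $\Phi(I)$, with equality if no switch row is constrained. It is always at least $\prod_by_b\ge1-k/Q\ge1-\eta/4$. The lemma now follows from $(1-\eta/4)^2\ge e^{-\eta}$ and $\Phi(I)+\eta/4\le e^\eta\Phi(I)$. □

*Proof of Theorem 1* Since $v$ is additive, replacing $p$ by $\tilde p$ in Eq. (2) leaves $\beta$ unchanged. As $h\ge2$, we have $\Phi=1$ on the empty set and on all singletons. For $|I|=k$, Lemma 2 thus gives

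$$e^{-2k\eta}\le\beta(I)\le e^{2k\eta}\Phi(I),$$

and it gives $\beta(I)\ge e^{-2k\eta}\Phi(I)$ when $I$ consists of variable rows.

We always have $\Phi(I)\le\Phi^*$. Equality is attained by constraining, in every block, the variable rows of an $h$-set that satisfies $s^*$ terms. A set of $k$ switch rows has $\Phi(I)=1$. So the maximum in Eq. (2) is within a factor $e^{2k\eta}$ of $\Phi^*$, and the minimum is within the same factor of 1. Since $4k\eta=\xi$, the bounds on $\alpha$ follow.

Let $p_0=\delta^{\ell D}\rho^{\,\ell N-k}$. For $|I|=k$ we have $p(I)/p_0=\rho^{\,k-v(I)}\tilde p(I)\le e^\eta\Phi^*$. The set of variable rows just described has $p(I)/p_0\ge e^{-\eta}\Phi^*$. This proves the bounds on $p(I^*)$. □

### 3.3 Count instances and uniform instances

The example of Lijffijt et al. (2014, Sect. 3.3.2) has both a uniform null model and an unweighted count. Either of these features can be kept in our construction.

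**Lemma 3** *Theorem 1 also holds for count instances and for uniform instances, except that $m$ is then only guaranteed to be polynomial in the input length.*

*Proof* For count instances, use $m\cdot\max_iw_i$ columns. Give the sum of row $i$ the distribution of $w_iX_i$ and the observed value $w_ir_i$. No *p* value changes.

For uniform instances, apply Theorem 1 with $\xi/2$ in place of $\xi$, and let $S_i(x)=Pr(X_i\ge x)$ for $0\le x\le m$. All these numbers are at least $2^{-B}$ for a polynomially bounded integer $B\ge1$. If $X_i\ge x+1$, then some cell is one and the other cells sum to at least $x$. The cell probabilities sum to at most $1/4$, so a union bound gives $S_i(x+1)\le S_i(x)/4$.

Put $\zeta=\xi/(8kn)$, $d=\lceil2/\zeta\rceil$ and $m'=400Bd^2$. Let $Y$ be the sum of $m'$ fair bits, and write $S(y)=Pr(Y\ge y)$. We claim that, for integers $y\ge0$,

$$S(y)\ge2^{-B}\quad\Longrightarrow\quad S(y+1)\ge(1-\zeta)S(y).\tag{10}$$

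By Hoeffding's inequality, the hypothesis implies $y\le m'/2+20Bd$. For $y\le z\le y+d$ we then have

$$\frac{Pr(Y=z+1)}{Pr(Y=z)}=\frac{m'-z}{z+1}\ge1-\frac{86Bd}{m'}\ge1-\frac1{2d}.$$

So each of the $d$ values following $y$ has probability at least $Pr(Y=y)/2$. Hence $Pr(Y=y)\le(2/d)S(y)\le\zeta S(y)$, which proves Eq. (10).

Let $y_{ix}$ be the largest $y$ with $S(y)\ge S_i(x)$. By Eq. (10),

$$S_i(x)\le S(y_{ix})\le e^{2\zeta}S_i(x).\tag{11}$$

As $e^{2\zeta}<4$, it follows that $0=y_{i0}<y_{i1}<\dots<y_{im}$. Take the uniform model with $m'$ columns, the scores $T_i(y)=w_i\max\{x:y_{ix}\le y\}$, and the observed row sums $y_{i,r_i}$.

The observed score of each row is unchanged. By Eq. (11), each upper tail probability of a row score is multiplied by a factor in $[1,e^{2\zeta}]$. Replace the rows one at a time, conditioning on all the others. This shows that every *p* value is multiplied by a factor in $[1,e^{2n\zeta}]$. By Eq. (2), $\alpha$ changes by a factor of at most $e^{4kn\zeta}=e^{\xi/2}$ in either direction. Thus Eq. (3) holds. □

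### 3.4 Optimality of the greedy guarantee

We use the following form of the theorem of Zuckerman (2007), which derandomizes that of Håstad (1999). It is NP-hard to distinguish $N$-vertex graphs that have an independent set of size at least $N^{2/3}$ from those in which every independent set has size at most $N^{1/3}$.

**Theorem 2** *Assume $\mathrm P\ne\mathrm{NP}$, and fix $\varepsilon\in(0,1)$, a real $a>1$ and an integer $C\ge1$.*

*(a) In each of the classes of weighted, count and uniform instances, no polynomial-time algorithm has ratio $(1-\varepsilon)a$ on all instances with $\alpha\le a$.*

*(b) No polynomial-time algorithm has ratio $(1-\varepsilon)\alpha$ on all weighted instances with $\alpha\ge(nm)^C$.*

*(c) On weighted instances, no polynomial-time algorithm has ratio $(nm)^C$, and none estimates $\alpha$ within a factor $(nm)^C$.*

*Proof* Choose a rational $\xi\in(0,1/4)$ with $e^{5\xi}(1-\varepsilon)<1$ and $e^{2\xi}<a$.

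We first record how Eq. (3) is used. Suppose that a reduction produces $\Phi^*\le e^\xi$ from no-inputs. Then every set of size $k$ in the resulting instance has $p(I)\le e^{2\xi}p_0$. Suppose also that, on the instances produced from yes-inputs, an algorithm has ratio

$$(1-\varepsilon)e^{2\xi}\Phi^*.\tag{12}$$

On those instances it returns a set with $p(I)\ge e^{-3\xi}p_0/(1-\varepsilon)$. A fixed rational multiple of $p_0$ separates the two bounds. We can therefore decide the input by running the algorithm up to its time bound and evaluating the *p* value of its output, if there is one.

Given a graph on $[N]$ with $N$ sufficiently large, let $h=\lceil N^{2/3}\rceil$. For each vertex $t$, let $A_t=\{t\}$ and let $B_t$ be the set of neighbours of $t$. Then $s(J)$ counts the isolated vertices of the subgraph induced by $J$, and these form an independent set. So $s^*=h$ for yes-inputs and $s^*\le N^{1/3}$ for no-inputs.

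(a) Fix a rational $a'\in[e^{-2\xi}a,\,e^{-\xi}a]$, and note that $a'>1$. Apply Theorem 1 or Lemma 3 with $\ell=1$ and $c=(a'-1)/h$. Every resulting instance has $\alpha\le e^\xi a'\le a$. No-inputs give $\Phi^*\le1+aN^{-1/3}\le e^\xi$. Yes-inputs give $\Phi^*=a'$, so $(1-\varepsilon)a$ is at most the quantity (12).

(b) Apply Theorem 1 with $\ell=36C+1$ and $c=1/\lceil\sqrt N\rceil$. As $L=N$, we have $nm=O(N^6)$. No-inputs give $\Phi^*\le(1+N^{-1/6})^\ell\le e^\xi$. Yes-inputs give

$$\alpha\ge e^{-\xi}\big(N^{1/6}/2\big)^{36C+1}\ge(nm)^C$$

for large $N$. By Eq. (3), $(1-\varepsilon)\alpha$ is at most the quantity (12).

(c) The first assertion follows from (b) with exponent $C+1$ and $\varepsilon=1/2$. For the second, use the reduction of (b) with exponent $2C+1$. It gives $\alpha\ge(nm)^{2C+1}$ for yes-inputs and $\alpha\le e^{2\xi}<2$ for no-inputs. An estimate within a factor $(nm)^C$ separates these cases. □

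Since GREEDY has ratio $a$ whenever $\alpha\le a$, part (a) determines the approximation threshold exactly. In parts (b) and (c), the input length is polynomial in $nm$, with a degree that depends on $C$.

One could still hope to beat GREEDY by examining far fewer than $\binom nk$ sets, for example about $n^{\sqrt k}$ of them. To exclude this, we use the following theorem of Bafna et al. (2025). Assume ETH, which states that 3-SAT has no subexponential-time algorithm. Consider systems of $O(k)$ binary constraints on $k$ variables over an alphabet $\Sigma$. For every $\nu>0$ there is a constant $C'$ such that no algorithm with running time $|\Sigma|^{k/\log^{C'}k}$ distinguishes satisfiable systems from those in which at most a $\nu$ fraction of the constraints can be satisfied. Here and below, time bounds refer to all sufficiently large $k$.

**Theorem 3** *Assume ETH. For all $a>1$ and $\varepsilon\in(0,1)$ there is a constant $C$ such that, in each of the three classes, no algorithm with running time $|x|^{k/\log^Ck}$ on inputs $x$ has ratio $(1-\varepsilon)a$ on all instances with $\alpha\le a$.*

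*Proof* Choose $\xi$ and $a'$ as in the proof of Theorem 2(a), and let $\nu=\xi/a$. Take a system with $E$ binary constraints. We may assume that $|\Sigma|\ge2$ and that each constraint allows at least one pair of values.

Identify $[N]$ with the set of pairs (variable, value), and let $h=k$. For every constraint on variables $u,u'$ and every pair of values $\sigma,\sigma'$ that it allows, create a term. Its set $A$ is $\{(u,\sigma),(u',\sigma')\}$, and its set $B$ consists of all other pairs that involve $u$ or $u'$.

An assignment defines a $k$-set that satisfies one term for each satisfied constraint. Conversely, given $J$, assign to each variable that occurs exactly once in $J$ its value there, and assign the other variables arbitrarily. The terms satisfied by $J$ then correspond to distinct satisfied constraints. So $s^*$ is the largest number of simultaneously satisfiable constraints.

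Apply Theorem 1 or Lemma 3 with $\ell=1$ and $c=(a'-1)/E$. The parameter $k$ is preserved, and $\alpha\le a$. Yes-inputs give $\Phi^*=a'$, and no-inputs give $\Phi^*\le1+a\nu\le e^\xi$. As before, an algorithm with ratio $(1-\varepsilon)a$ separates the two cases.

The new input has length $(k|\Sigma|)^{O(1)}\le|\Sigma|^{O(\log k)}$. With $C=C'+2$, the total running time is at most $|\Sigma|^{k/\log^{C'}k}$ for large $k$, a contradiction. □

## 4 An approximation scheme for log-concave row sums

A distribution $P$ on the integers is *log-concave* if its support is an interval and $P(x)^2\ge P(x-1)P(x+1)$ for all $x$. Such distributions are unimodal, and the class is closed under convolution (Keilson and Gerber 1971). In particular, a sum of independent cells is log-concave. We also use the following bound of Bobkov et al. (2022, Theorem 1.1): a log-concave $P$ with variance $v$ satisfies

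$$\max_xP(x)\le\frac2{\sqrt{1+4v}}.\tag{13}$$

**Theorem 4** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm with ratio $1+\varepsilon$ on all count instances whose row sums have log-concave distributions.*

The proof reweights the null model so that the observed statistic becomes typical, and then searches a small family of representative solutions. We need two lemmas. The first converts additive closeness of distributions into multiplicative closeness away from the tails. We write $P(\ge s)=\sum_{x\ge s}P(x)$, and define $P(\le s)$ in the same way.

**Lemma 4** *Let $\varepsilon\in(0,1)$, and let $P,P'$ be log-concave with $\|P-P'\|_1\le\varepsilon^3/4$. If $P(\le s)\ge\varepsilon/4$ and $P(\ge s)\ge\varepsilon/4$, then $P'(s)\ge(1-\varepsilon)^2P(s)$.*

*Proof* Let $R=\{x\ge s:P(\ge x)\ge(1-\varepsilon)P(\ge s)\}$. By log-concavity, $P(x+j)/P(x)$ is nonincreasing in $x$ on the support, for every $j\ge0$. So $P(x)/P(\ge x)$ is nondecreasing, and $P(x)\ge(1-\varepsilon)P(s)$ for all $x\in R$.

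We also have $P(R)\ge\varepsilon P(\ge s)\ge\varepsilon^2/4$, and hence $P'(R)\ge(1-\varepsilon)P(R)$. Some $x\in R$ therefore satisfies

$$P'(x)\ge(1-\varepsilon)P(x)\ge(1-\varepsilon)^2P(s).$$

By symmetry, some $x'\le s$ also satisfies $P'(x')\ge(1-\varepsilon)^2P(s)$. Unimodality gives $P'(s)\ge\min\{P'(x'),P'(x)\}$. □

**Lemma 5** *Fix $\tau\in(0,1)$. Let $P_1,\dots,P_n$ be rational log-concave distributions on $\{-m,\dots,m\}$, and let $G_1,\dots,G_n$ be positive rationals. For $F\subseteq[n]$, let $P_F$ be the convolution of the $P_i$ with $i\in F$, and let $G_F=\prod_{i\in F}G_i$. In polynomial time one can compute a family of sets that contains, for every $F$, a set $F'$ with*

$$|F'|=|F|,\qquad G_{F'}\ge G_F,\qquad\|P_F-P_{F'}\|_1\le\tau.$$

*Proof* Let $P_i$ have mean $\mu_i$ and variance $v_i$, and write $\hat P(\theta)=\sum_xP(x)e^{2\pi\mathrm i\theta x}$. Put

$$A=\big\lceil\sqrt{8/\tau}\,\big\rceil,\qquad d=\lceil4096A^2/\tau^2\rceil,\qquad\gamma=1/\lceil24dn/\tau\rceil.$$

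For each positive integer $q\le4A\sqrt{nm^2+2}$, we run a dynamic program over the indices $1,\dots,n$. The *state* of a set $F$ consists of

$$|F|,\qquad\sum_{i\in F}\lfloor n\mu_i\rfloor,\qquad\sum_{i\in F}\lfloor nv_i\rfloor,\qquad z_1,\dots,z_d.$$

Each $z_j$ is a point of the grid $\gamma(\mathbb Z+\mathrm i\mathbb Z)$ in the closed unit disc, and is initially 1. When index $i$ is added, a fixed rounding rule replaces $z_j$ by such a point within $3\gamma$ of $z_j\hat P_i(j/q)$. Thus $|z_j-\hat P_F(j/q)|\le3\gamma n$.

The new state depends only on the old state and on $i$. It therefore suffices to keep, at each step, one set of largest $G_F$ for each state. Since $d$ is a constant, there are polynomially many states. We output all sets kept at the end of all runs.

Now fix $F$, and let $P=P_F$ have mean $\mu$ and variance $v$. Put $\sigma=\sqrt{v+2}$ and $q=\lceil2A\sigma\rceil+1\le4A\sigma$. Let $F'$ be the set kept for the state of $F$ in run $q$. Then $|F'|=|F|$ and $G_{F'}\ge G_F$. The mean and variance of $P'=P_{F'}$ differ from $\mu$ and $v$ by at most 1, and

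$$|\hat P(j/q)-\hat P'(j/q)|\le6\gamma n\qquad\text{for }1\le|j|\le d.$$

By Eq. (13), neither $P$ nor $P'$ has an atom larger than $4/\sigma$. Unimodality gives

$$|1-e^{2\pi\mathrm i\theta}|\,|\hat P(\theta)|\le\sum_x|P(x)-P(x-1)|\le8/\sigma.$$

For $1\le|j|\le q/2$ we have $|1-e^{2\pi\mathrm ij/q}|\ge4|j|/q$, and so $|\hat P(j/q)|\le8A/|j|$. The same bound holds for $P'$.

Let $\bar P$ and $\bar P'$ be the two distributions reduced modulo $q$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\|\bar P-\bar P'\|_1^2\le\sum_{-q/2<j\le q/2}|\hat P(j/q)-\hat P'(j/q)|^2\le2d(6\gamma n)^2+\frac{512A^2}{d}\le\frac{\tau^2}4.$$

Both $P$ and $P'$ have second moment at most $\sigma^2$ about $\mu$. So each puts mass at most $A^{-2}$ outside $[\mu-A\sigma,\mu+A\sigma]$. Reduction modulo $q$ is injective on the integers of this interval. It follows that $\|P-P'\|_1\le\|\bar P-\bar P'\|_1+4A^{-2}\le\tau$. □

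*Proof of Theorem 4* After rescaling $\varepsilon$, it suffices to find a set with *p* value at least $(1-\varepsilon)^3p(I^*)$, where $\varepsilon\in(0,1)$. Put $Y_i=X_i-r_i$. For $\lambda\ge1$ define

$$G_i^\lambda=E\big(\lambda^{Y_i}\big),\qquad P_i^\lambda(y)=\frac{\lambda^yPr(Y_i=y)}{G_i^\lambda},\qquad\Psi_\lambda(P)=\sum_{s\ge0}\lambda^{-s}P(s).$$

Each $P_i^\lambda$ is log-concave. For every set $F$ of free rows, Eq. (1) gives

$$p([n]\setminus F)=G_F^\lambda\,\Psi_\lambda(P_F^\lambda).\tag{14}$$

The algorithm tries $\lambda_j=(1+1/(nm))^j$ for $j=0,1,\dots$, up to the first value that is at least $1/\prod_iPr(Y_i=0)$. There are polynomially many such values, and each has polynomially many bits. For each of them, the algorithm applies Lemma 5 with $\tau=\varepsilon^3/4$. It then evaluates the complements of all resulting sets of size $n-k$, and returns the best one.

Let $F=[n]\setminus I^*$. At the last value of $\lambda$, the total mass of $P_F^\lambda$ on negative integers is at most $1/(\lambda G_F^\lambda)\le P_F^\lambda(0)$. So there is a least $j$ with $P_F^{\lambda_j}(\ge0)\ge1/4$. Fix $\lambda=\lambda_j$, let $F'$ be the set supplied by Lemma 5, and write $P=P_F^\lambda$ and $P'=P_{F'}^\lambda$. By Eq. (14), it remains to prove that

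$$\Psi_\lambda(P')\ge(1-\varepsilon)^3\Psi_\lambda(P).\tag{15}$$

If $j=0$, then $\Psi_1(P')\ge\Psi_1(P)-\tau$ and $\Psi_1(P)\ge1/4$, which gives Eq. (15).

Suppose that $j>0$. The support of $P$ lies in an interval of length $nm$, so passing from $\lambda_{j-1}$ to $\lambda_j$ multiplies each probability by at most $e$. Hence $P(\ge0)<e/4<3/4$, and $P(\le s)>1/4$ for all $s\ge0$. Lemma 4 therefore applies at every point of

$$R=\{s\ge0:P(\ge s)\ge\varepsilon/4\}.$$

This set is an initial segment of the nonnegative integers, and

$$P(R)\ge P(\ge0)-\varepsilon/4\ge(1-\varepsilon)P(\ge0).$$

Since $\lambda^{-s}$ is nonincreasing, the points of $R$ contribute at least a $1-\varepsilon$ fraction of $\Psi_\lambda(P)$. Summing the bound of Lemma 4 over $R$ with weights $\lambda^{-s}$ gives Eq. (15). □

## 5 Related work

Gionis et al. (2007) assessed data mining results by randomizing binary matrices with fixed margins, and Hanhijärvi et al. (2009) added earlier findings to the null model as constraints. De Bie (2011) modelled prior knowledge of the margins by a maximum entropy distribution, in which the cells are independent.

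The closest work is that of Lijffijt et al. (2014), to whom Problem 1, the algorithm GREEDY and the ratio $\alpha$ are due. Their two lower bounds use constraints with arbitrary dependencies, and their non-approximability theorem restricts the algorithm to *p* value queries. Our lower bounds apply to algorithms that read the entire null model, hold for mutually independent constraints, and match their upper bound at every constant value of $\alpha$. They also remarked that $\alpha$ may be difficult to compute, which Theorem 2(c) confirms.

By Eq. (1), our instances are cases of threshold probability maximization under a cardinality constraint. Li and Deshpande (2011) and Li and Yuan (2013) gave approximation schemes for such problems with additive error in the probability and a relaxed threshold. For stochastic knapsack, De (2018) avoided relaxing the capacity for several families of distributions, again with additive slack in the probability. Li and Shi (2014) obtained multiplicative error for evaluating the tail of one given sum. We are not aware of an earlier multiplicative inapproximability result for this selection problem, or of a multiplicative scheme for general log-concave summands.

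A related problem in explainable machine learning is to fix a few features so that a classifier is likely to keep its prediction. It is hard for Boolean circuits (Wäldchen et al. 2021) and for decision trees (Arenas et al. 2022), where the classifier can express interactions between features directly. For linear classifiers, Subercaseaux et al. (2025) showed that the exact problem is #P-hard and gave an efficient algorithm for a relaxation. In our instances the statistic is additive and every *p* value is easy to compute, so the difficulty lies entirely in the selection.

Several of our tools are borrowed. Writing the independence number as the maximum of a sum of conjunctions goes back to Ebenegger et al. (1984), and Bellare and Rogaway (1995) used such an encoding to prove hardness of polynomial optimization. The coprime moduli are those of Gödel's sequence coding, and the reweighting in Eq. (14) is the classical exponential tilt. Lemma 5 combines dynamic programming over a few exponential moments, as in Li and Deshpande (2011), with the Fourier sparsity of integer sums, as in Diakonikolas et al. (2016).

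## 6 Conclusions

We have shown that independent constraints, an additive statistic and full knowledge of the null model do not suffice to improve the guarantee of the greedy algorithm. For every constant bound on $\alpha$, an improvement by a constant factor is NP-hard, and under ETH it requires a running-time exponent within a polylogarithmic factor of that of exhaustive search. For independent cells and row-sum constraints, the choice of statistic is decisive. The plain count of ones admits an approximation scheme, while a weighted count admits no ratio polynomial in the dimensions of the data unless P = NP.

The running time of our scheme is a polynomial of large degree, and we do not know whether a fully polynomial scheme exists. It also remains open whether every count instance admits a ratio polynomial in $nm$, and whether $\alpha$ is optimal for itemset constraints under swap randomization.
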